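# On the number of features needed for nearly optimal discriminant analysis using separating surfaces

Claude

*Autonomous unpublished manuscript*

Many classifiers map an observation to $m$ features and then fit a separating hyperplane. Quadratic features reproduce the Bayes rule for normal populations, and one might hope to handle other smooth models to any accuracy with a bounded number of well-chosen features. This paper shows that such approximation forces exactness. Consider a model with positive analytic densities and an open set of two-class problems, in which the parameters and the priors vary. Suppose that for each $\epsilon>0$ some $m$ measurable features, common to these problems, give average excess risk below $\epsilon$. We prove that, near generic boundary points, the Bayes rules are then exactly linear in $m$ analytic features. For analytic elliptic location–scatter models in dimension at least two, the number of features must therefore tend to infinity as $\epsilon\to0$, unless the logarithm or a power of the density generator is algebraic. The proof gives a method for bounding sign-rank from below. It also shows that intersections of two half-spaces in $\mathbb R^3$, which are the Bayes regions for three normal populations with a common dispersion, have unbounded sign-rank. No rate of growth is obtained.

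*Keywords:* Bayes risk; dimension complexity; elliptic symmetry; Pearson type VII distributions; regression depth; separating surfaces; sign-rank; valued fields

## 1. Introduction

A common way to discriminate between two populations is to choose features $\mathbf z(\mathbf x)\in\mathbb R^m$ of the measurement vector $\mathbf x$ and to estimate a surface $\{\boldsymbol\alpha^{\mathrm T}\mathbf z(\mathbf x)+\beta=0\}$ from the training sample. Linear and quadratic discriminant analysis are of this form, as are the depth-based classifiers of Ghosh and Chaudhuri (2005). Those authors showed that the risk of the regression depth classifier converges to that of the best such surface. Its limiting performance is thus decided by the features alone.

Some models admit perfect features. In an exponential family one can use the sufficient statistic (see, for example, Efron 1975; Lakkapragada 2026). Quadratic features also serve for Pearson type VII populations of the same form (Cooper 1963; Ghosh and Chaudhuri 2005, Corollary 3.3), so the classical theory of sufficiency (Koopman 1936) does not settle the matter. For other models Ghosh and Chaudhuri allow $m$ to grow with the sample size. Is this growth necessary, or would a bounded number of increasingly elaborate features do?

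The question concerns the *sign-rank* of the family of Bayes rules (Paturi and Simon 1986; Ben-David *et al.* 2002), in an approximate form close to that of Kamath *et al.* (2020). Lower bounds on sign-rank have come mainly from counting (Alon *et al.* 1985, 2016), the Vapnik–Chervonenkis dimension, the spectral method of Forster (2002), and the absence of large submatrices of constant sign. Hatami *et al.* (2022) showed that the last three methods give only constant bounds when such submatrices are always present, as they are for semialgebraic classes in a fixed dimension. They left open whether those classes have bounded sign-rank, even for intersections of two half-spaces. Earlier results on intersections concern polynomial features (Minsky and Papert 1969) or growing dimension (Bun *et al.* 2021).

In this paper, we will show that an analytic family of boundaries with bounded sign-rank is, locally, an exact family of separating surfaces of no larger dimension. The main step excludes features that degenerate as the accuracy increases, by studying their limits in a non-archimedean field. The subsequent passage to continuous and then analytic features follows the general scheme of the regularity theory of functional equations (Járai 2005). A related rigidity property of planar order types was found by Goaoc *et al.* (2018).

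## 2. Description of the problem

### 2.1. Excess risk of the best features

Let $\mathcal X\subset\mathbb R^d$ and $\Theta\subset\mathbb R^p$ be connected open sets, and let the densities $f(x,\theta)$ be positive and real analytic on $\mathcal X\times\Theta$. A two-class *problem* is $s=(\xi,c)$, where $\xi=(\theta_1,\theta_2)$ specifies the populations and $c=\log(\pi_2/\pi_1)$ specifies the priors. Its Bayes rule chooses class 1 when
$$r(x,\xi)=\log f(x,\theta_1)-\log f(x,\theta_2)>c .$$
A *window* is a pair of open sets $U\subset\mathcal X$ and $S\subset\Theta^2\times\mathbb R$ for which
$$I=\{(x,s)\in U\times S:\ r(x,\xi)=c,\ \nabla_xr(x,\xi)\neq0\}$$
is not empty. Fix a probability measure $\nu$ with full support in $S$, and put
$$\epsilon_m(U,S)=\inf_{z}\int_S\ \inf_{\alpha,\beta}\int_{U\cap D}|\pi_1f(x,\theta_1)-\pi_2f(x,\theta_2)|\,\mathrm dx\ \nu(\mathrm ds).$$
Here $z$ ranges over all measurable maps into $\mathbb R^m$, and $D$ is the set where the rule $\alpha^{\mathrm T}z(x)+\beta>0$ disagrees with the Bayes rule.

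For $U=\mathcal X$, this is the infimum of the average excess risk over all choices of $m$ features. The features may use full knowledge of the model, but they must be common to the problems in $S$. Without that requirement, the single feature $r(\cdot,\xi)$ would suffice.

### 2.2. Sign-rank and degenerating features

Given finitely many $x_i\in U$ and $s_j\in S$, consider the least rank of a real matrix whose $(i,j)$ entry has the sign of $r(x_i,\xi_j)-c_j$ whenever this is non-zero. The supremum over all finite choices is the *sign-rank* of the window. The same definition applies to any partially defined sign function.

Approximation and exact representation can differ. The quadrant $\{x_1>c_1,\ x_2>c_2\}$ is the limit, as $t\to\infty$, of the regions
$$\mathrm e^{tc_1}\mathrm e^{-tx_1}+\mathrm e^{tc_2}\mathrm e^{-tx_2}<1 .$$
Two features therefore approximate all quadrants arbitrarily well, although no analytic function has the sign pattern of a quadrant near its corner. Thus one cannot simply pass to a limit of the features.

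## 3. Properties of nearly optimal separating surfaces

**Theorem 3.1.** *For a model as in Section 2.1, a window $(U,S)$ and an integer $m\geqslant1$, each of the following statements implies the next.*

(i) $\epsilon_m(U,S)=0$.

(ii) *The window has sign-rank at most $m+1$.*

(iii) *Each point of a dense open subset of $I$ has a neighbourhood $U'\times S'$ on which*
$$\operatorname{sign}\{r(x,\xi)-c\}=\operatorname{sign}\{\alpha(s)^{\mathrm T}z(x)+\beta(s)\},$$
*where $z:U'\to\mathbb R^m$, $\alpha$ and $\beta$ are analytic.*

*The implication from* (ii) *to* (iii) *holds for any analytic $r$, whether or not it is a log-likelihood ratio.*

Statement (iii) gives (i) and (ii) on the smaller window. Hence the least $m$ that works on some window is the same for all three statements. In this local sense, irregular features that change with the accuracy do not save even one dimension. The proofs of the theorem and of the following consequences are given in the Appendix.

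**Corollary 3.1.** *Suppose that $\mathcal X=\mathbb R^d$ and that the model is closed under the maps $x\mapsto\mu+tx$, $t>0$. If $\epsilon_m(U,S)=0$ for some $m$ and some window, then there is a $k$ such that every Bayes boundary of the model lies, near each of its points with $\nabla_xr\ne0$, on an algebraic hypersurface of degree at most $k$.*

**Corollary 3.2.** *Let $d\geqslant2$, let $h(\|x\|^2)$ be a positive analytic density on $\mathbb R^d$, and consider the model*
$$f(x,\mu,\Sigma)=|\Sigma|^{-1/2}h\{(x-\mu)^{\mathrm T}\Sigma^{-1}(x-\mu)\}.$$
*If neither $\log h$ nor any real power $h^\lambda$, $\lambda\neq0$, is an algebraic function, then $\epsilon_m(U,S)>0$ for every $m$ and every window. If one of these functions is rational, finitely many polynomial features reproduce all the Bayes rules on $\mathbb R^d$.*

The normal and Pearson type VII distributions are the cases in which $\log h$ or $h^\lambda$ is linear. In both algebraic alternatives, $h'/h$ is algebraic. This fails for a normal distribution contaminated by another with the same centre and a different scale, since $h'/h$ then has infinitely many complex poles. For that model, however slight the contamination, each $m$ has a positive lower bound on the average excess risk that holds for all features, fitting methods and sample sizes.

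The same is true of multivariate $t$ populations whose degrees of freedom also vary. Their boundaries include $(\nu_1+u)^{\nu_1+d}=\kappa(\nu_2+v)^{\nu_2+d}$, where $u$ and $v$ are the squared distances to the two centres. These are not algebraic when the ratio of the exponents is irrational, so Corollary 3.1 applies. The assumption of a common form in Corollary 3.3 of Ghosh and Chaudhuri (2005) therefore cannot be removed by changing the features.

## 4. Multiclass problems

Ghosh and Chaudhuri treat several classes by combining pairwise surfaces. For three populations $N(\mu_j,\mathbf I)$ these surfaces are hyperplanes, and the Bayes region of a class is an intersection of two half-spaces. The example of quadrants might suggest that one surface in a few features could replace the two hyperplanes. This is not so.

**Theorem 4.1.** *For $d\geqslant3$, intersections of two half-spaces in $\mathbb R^d$ have infinite sign-rank. Consequently, let the means and priors of three populations $N(\mu_j,\mathbf I)$ be drawn from a distribution with full support. For every $m$ there is an $\epsilon>0$ such that, for all measurable $z:\mathbb R^d\to\mathbb R^m$,*
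$$\mathrm E\ \inf_{\alpha,\beta}P\big(R_1\,\triangle\,\{\alpha^{\mathrm T}z+\beta>0\}\big)\geqslant\epsilon ,$$
*where $R_1$ is the Bayes region of class 1 and $P$ is the mixture distribution.*

In particular, the entrywise minimum of two sign matrices, each of sign-rank at most four, can have arbitrarily large sign-rank. This answers the question of Hatami *et al.* (2022) in the negative.

## 5. Concluding remarks

For analytic models closed under changes of location and scale, a bounded number of features can approach the Bayes risk only if the Bayes boundaries are already algebraic. In all other such models, the dimension of a common feature space has to grow.

Our argument uses compactness and Baire category, and it gives no numerical lower bound on $\epsilon_m$. The representation in Theorem 3.1 is local, and we do not claim that every algebraic generator in Corollary 3.2 admits a global one. The proof of Theorem 4.1 does not cover $d=2$.

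## Appendix. Proofs

Both theorems will be derived in a common setting. Let $I$ be a smooth submanifold of a product $U\times S$ of Euclidean open sets, with both projections submersions. Call $x$ and $s$ *incident* if $(x,s)\in I$, and write $I_x\subset S$ and $I_s\subset U$ for the fibres.

A *patch* is a pair of non-empty open sets, each point of either being incident with some point of the other. Every non-empty open subset of $I$ contains all the incident pairs of some patch. Call $I$ *curved* if, for each incident pair $(x,s)$, the endpoint map
$$\{(s',x'):s'\in I_x,\ x'\in I_{s'}\}\longrightarrow U,\qquad (s',x')\mapsto x',$$
is a submersion at $(s,x')$ for a dense set of $x'\in I_s$. We need two examples.

**(H)** $I=\{r(x,\xi)=c\}$, where $r$ is analytic and, at each point of $I$, the vector $\nabla_xr$ and some $\partial_{\xi_j}\nabla_xr$ are linearly independent. Then $\nabla_\xi r(\cdot,\xi)$ is nowhere locally constant on $I_s$. The endpoint map is a submersion whenever $\nabla_\xi r(x',\xi)\ne\nabla_\xi r(x,\xi)$, so $I$ is curved.

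**(W)** $s=(\ell_1,\ell_2)$ is a pair of affine functions on $\mathbb R^d$, $d\geqslant3$, with independent gradients, and $I=\{\ell_1(x)=\ell_2(x)=0\}$. The endpoint map is a submersion whenever $x'\neq x$, so $I$ is curved.

We use the following results. A set is *residual* if it contains a countable intersection of dense open sets.

**Result A.1** (Kuratowski–Ulam; see Kechris 1995, Theorem 8.41). *Under a submersion, preimages of residual sets are residual. A residual subset of the source is residual in the fibre over each point of a residual subset of the image.*

**Result A.2** (Hörmander 1971, Theorem 4.3.2). *In case* (H), *if $\chi$ is smooth with compact support, the operator with kernel $\chi(x,s)\,\delta\{r(x,\xi)-c\}$ and its transpose map the Sobolev space $H^\tau$ into $H^{\tau+1/2}$ for every $\tau$.*

**Result A.3** (Morrey 1958). *A $C^{q+1}$ solution of an analytic, possibly nonlinear, elliptic system of order $q$ is analytic.*

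### Regularity of orthogonal subspaces

Let $\mathbb F$ be $\mathbb R$ or a complete valued field with a non-trivial countable value group. A *subspace map* is a continuous map from a residual set into a Grassmannian over $\mathbb F$. Let $B$ be a continuous $n'\times n$ matrix function on $I$. Subspace maps $K(x)\subset\mathbb F^n$ and $L(s)\subset\mathbb F^{n'}$ are *orthogonal* if $L(s)^{\mathrm T}B(x,s)K(x)=0$ at all incident pairs where both are defined. We write $\perp$ for annihilators under the ordinary dot product.

**Lemma A.1.** *Let $I$ be curved. On some subpatch, orthogonal subspace maps can be enlarged, on residual sets, to orthogonal maps $K,L$ that are defined and continuous everywhere and have the following property.*

(T) *Every subpatch contains an $x$ at which the vectors $B(x,s)^{\mathrm T}b$, with $s\in I_x$ in that subpatch and $b\in L(s)$, span $K(x)^\perp$. The same holds with the roles of $x$ and $s$ exchanged.*

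**Proof.** Among all orthogonal enlargements on subpatches, choose $K,L$ with $\dim K+\dim L$ maximal. Let $G,G'$ be any residual sets on which they are defined.

Fix a subpatch, and let $M(x)$ be the span in (T), formed with $s\in G'$. By Result A.1, $G'$ is dense in $I_x$ for a residual set of $x\in G$. On this set $M$ is lower semicontinuous: each vector of $M(x)$ is a limit of vectors of $M(x')$ as $x'\to x$. Hence $M$ is continuous on the relatively open subset where its dimension is largest. There $M^\perp$ is an enlargement of $K$ orthogonal to $L$, so $M^\perp=K$. By symmetry, this proves (T) for any choice of $G,G'$. It also shows that spanning holds on residual sets.

We can therefore choose $x_0\in G$, finitely many $s_j\in G'\cap I_{x_0}$, and finitely many $x_{ji}\in G\cap I_{s_j}$, such that
$$K(x_0)^\perp=\sum_jB(x_0,s_j)^{\mathrm T}L(s_j),\qquad L(s_j)^\perp=\sum_iB(x_{ji},s_j)K(x_{ji}),$$
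and such that $G$ is dense in each $I_{s_j}$. After moving the $x_{ji}$ slightly, the endpoint map from $x_0$ is a submersion at every $(s_j,x_{ji})$.

Regard this configuration as a tree with root $x_0$ and leaves $x_{ji}$, and consider the manifold of nearby trees with the same incidences. Select bases from the spanning vectors in the two displayed equations. For a nearby tree $T$ with leaves in $G$, the selected vectors remain independent. The second equation, followed by the first, then defines a subspace $\kappa(T)$ of dimension $\dim K$, continuously in such $T$. If the other vertices also lie in $G$ and $G'$, orthogonality and equality of dimensions show that $\kappa(T)$ is the value of $K$ at the root.

Let $x^*$ be any point near $x_0$. With the root fixed, each leaf map is a submersion, so some tree $T^*$ has root $x^*$ and leaves in $G$. By Result A.1, there is a residual set $G_1\subset G$ of roots over which the trees with all vertices in $G,G'$ are dense. As $x\to x^*$ in $G_1$, we can choose such trees converging to $T^*$. Thus $K(x)\to\kappa(T^*)$, and $K$ extends continuously from $G_1$ to a neighbourhood of $x_0$.

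On the resulting subpatch, define $L(s)$ for all $s$ as the annihilator of $\sum_{x\in I_s}B(x,s)K(x)$. By (T), this agrees with the former $L$ on a residual set. It is continuous on the open set where the sum has its largest dimension, and we restrict to that set. □

**Lemma A.2.** *In case* (H), *with $\mathbb F=\mathbb R$ and $B$ analytic, the maps given by Lemma A.1 are analytic on a subpatch.*

**Proof.** Let $P_K,P_L$ be the orthogonal projectors. Suppose that $P_K$ is locally $H^\tau$ on a dense open set, as it is for $\tau=0$. By (T), every open subset of $S$ contains an $s_0$ at which
$$M(s)=\int\chi(x)\,BP_K(x)B^{\mathrm T}\,\delta\{r(x,\xi)-c\}\,\mathrm dx$$
has range $L(s)^\perp$, for some cut-off $\chi\geqslant0$ supported in that dense open set. The range is always contained in $L(s)^\perp$ and $M$ is continuous, so equality persists near $s_0$. There $P_L$ is a spectral projector of $M$, and hence a smooth function of $M$.

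Smooth functions preserve the continuous elements of a Sobolev space. By Result A.2, $P_L$ is therefore locally $H^{\tau+1/2}$ on a dense open set. Exchanging roles and repeating, we find that $K$ is $C^q$ on a dense open set for every $q$. Put $N=n'+1$, and pass to a subpatch where $K$ is $C^{2N+1}$. After reordering coordinates, $K(x)$ is spanned by the columns of $\psi(x)=\binom{\mathbf I}{u(x)}$.

Let $D_1,\ldots,D_{d-1}$ be analytic vector fields on $I$ that locally span the tangent spaces of the fibres $I_s$. Let $Y_j(x,s)\subset L(s)^\perp$ be spanned by the columns of the $D$-derivatives of $B\psi$ of order at most $j$. On a dense open subset of $I$, the dimensions of $Y_0,\ldots,Y_N$ are locally constant. There $Y_j=Y_{j+1}$ for some $j<N$, so $Y_{N-1}$ is locally constant along $I_s$. By (T), it equals $L(s)^\perp$. Locally, therefore, $L(s)$ has a basis of vectors $b$ that are analytic functions of $x$, $s$ and the derivatives of $u$ of order less than $N$.

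Fix $\xi$ and put $s=(\xi,r(x,\xi))$. The identities $b^{\mathrm T}D_i^N(B\psi)=0$ are analytic differential equations for $u$. Their principal parts are
$$w^{\mathrm T}(v_i^{\mathrm T}\nabla)^Nu,$$
where $v_i$ is the direction of $D_i$ and $w$ is the lower block of $B^{\mathrm T}b\in K(x)^\perp$. Taking the lower block is an isomorphism on $K(x)^\perp$.

By (H), we can choose two subpatches over the same open set of $x$ whose normal lines $\mathbb R\nabla_xr$ form disjoint sets. By (T) and continuity, there is an $x_0$ at which each of them supplies finitely many $\xi$ whose vectors $w$ span the whole space. A non-zero frequency $\zeta$ can be a normal in at most one of the two groups. For each member of the other group, some $v_i^{\mathrm T}\zeta$ is non-zero. Hence the combined system has an injective symbol.

Apply to this system the constant coefficient operator given by the transpose of its symbol at $x_0$. The result is an analytic elliptic system of order $2N$ near $x_0$, so $K$ is analytic by Result A.3. By (T), on a further subpatch $L(s)$ is the annihilator of finitely many independent analytic vectors, and so it is analytic too. □

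### From finite sign matrices to real features

**Lemma A.3.** *Let $I$ be curved. Let $\sigma=\pm1$ be locally constant on an open subset of $U\times S$ whose complement has nowhere dense sections. Suppose that $\sigma$ has sign-rank $n_0<\infty$ on a patch. Then, on some subpatch and for some $n\leqslant n_0$, there are unit vectors $y(x),b(s)\in\mathbb R^n$, defined and continuous on residual sets, such that*
$$\sigma(x,s)\,b(s)^{\mathrm T}y(x)\geqslant0$$
*wherever this is defined. Moreover, the values of each of $y$ and $b$ on any non-empty open set span $\mathbb R^n$.*

**Proof.** Choose a subpatch of least sign-rank $n$. Since $I$ is curved, two incidence steps from any $x$ reach an open set. The projections of $I$ are open maps, so the connected components of the incidence graph are open. We take one of them as our patch.

Choose countable dense sets $X_0,S_0$ with $\sigma$ defined on $X_0\times S_0$. An ultraproduct of the real factorizations of finite submatrices gives vectors $\phi(x),a(s)\in\mathbb K^n$ with
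$$\operatorname{sign}\,a(s)^{\mathrm T}\phi(x)=\sigma(x,s)\qquad(x\in X_0,\ s\in S_0).$$
Here $\mathbb K$ is a real closed field, which we may take to be countable.

We say that *the rank drops* if some subpatch has the following property. In any finitely many prescribed open subsets, one can choose points $x_i,s_j$ whose signs are realized by a matrix of rank less than $n$ over an ordered field. This is impossible. Indeed, Tarski's transfer principle (Bochnak *et al.* 1998, Chapter 5) gives a real matrix with the same properties, and local constancy of $\sigma$ then contradicts the minimality of $n$.

Call a subset of $X_0$ or $S_0$ *large* if it is dense in some open set. A statement holds *essentially* if its exceptional set is not large. A finite union of sets that are not large is not large.

For $t\in\mathbb K$, let $|t|$ denote its archimedean class (see Engler and Prestel 2005). Thus $|t|\leqslant|t'|$ means that $t$ lies between two integer multiples of $t'$. The non-zero classes form a divisible ordered multiplicative group $\Gamma$. We have $|t+t'|\leqslant\max(|t|,|t'|)$, and $t+t'$ has the sign of $t$ when $|t'|<|t|$. Put $\|v\|=\max_i|v_i|$.

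Given a basis, with the dual basis used for $a$, normalize $\phi(x)$ and $a(s)$ to norm one by positive factors. Call $A\subset X_0$ *$\epsilon$-good* if, for every unit vector $v$, we have $|v^{\mathrm T}\phi|\geqslant\epsilon$ essentially on $A$. The definition for subsets of $S_0$ is symmetric.

*Step 1: if one large set is $\epsilon$-good, so are $X_0$ and $S_0$.* Let $A$ be $\epsilon$-good and dense in $U'$. Suppose that $|a(s)^{\mathrm T}v|<\epsilon$ for some unit $v$ and a large set of $s$ incident with points of $U'$. Changes of norm less than $\epsilon$ put these $a(s)$ in $v^\perp$. For any finitely many of them, the signs of $a(s)^{\mathrm T}\phi$ are essentially unchanged on $A$. Choosing the $s_j$ first and the $x_i$ afterwards, we see that the rank drops.

Hence the points of $S_0$ incident with points of $U'$ form an $\epsilon$-good set. The argument is symmetric, goodness is a local property, and the incidence graph is connected. The claim follows.

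*Step 2: goodness improves itself.* Suppose that $X_0$ is $\epsilon$-good, with $\epsilon<1$. Let $\delta=\epsilon^{1/q}$ for a positive integer $q$. We claim that $X_0$ is $\delta$-good in another basis.

Start with $T=\mathbf I$ and $A=X_0$, and maintain $\|T\phi\|\leqslant1$ on a large set $A$. If $A$ is not $\delta$-good in the coordinates $T\phi$, there is a unit $v$ with $|v^{\mathrm T}T\phi|<\delta$ on a large subset. Pass to that subset. Replace a coordinate $i$ having $|v_i|=1$ by $v^{\mathrm T}T\phi/t$, where $|t|=\delta$. After $j$ such steps, $|\det T|=\delta^{-j}$. By $\epsilon$-goodness, each row of $T$ has norm at most $\epsilon^{-1}$, so $j\leqslant nq$. The process therefore stops, and Step 1 proves the claim.

Call $\gamma\geqslant1$ a *spread* if there are non-zero $v,v'\in\mathbb K^n$ with $|v^{\mathrm T}\phi|\geqslant\gamma|v'^{\mathrm T}\phi|$ on one large set and $|v^{\mathrm T}\phi|\leqslant|v'^{\mathrm T}\phi|$ on another. This notion does not depend on the basis or the normalization. Let $\Delta$ be the convex subgroup of $\Gamma$ generated by the spreads.

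If $X_0$ is $\delta$-good, every spread is at most $\delta^{-2}$. If $\epsilon\in\Delta$ and $\epsilon<1$, then $\epsilon^{-1}\leqslant\gamma^k$ for some spread $\gamma>1$ and some $k$. The claim would then give $\gamma\leqslant\gamma^{2k/q}$ for all $q$, which is false. We conclude:

(A.1) *If $\Delta\neq\{1\}$, no large set is $\epsilon$-good, in any basis, for any $\epsilon\in\Delta$.*

*Step 3: passage to a residue field.* Let $\mathcal O$ be the ring of $t\in\mathbb K$ with $|t|$ bounded above by an element of $\Delta$. Its maximal ideal is $\mathfrak m=\{t:|t|<\Delta\}$. The residue field $\mathbb k=\mathcal O/\mathfrak m$ is ordered, and its group of archimedean classes is $\Delta$.

Write $F_s=a(s)^{\mathrm T}\phi$, and take an ultrafilter on $X_0$ consisting of large sets. Call $F_s$ and $F_{s'}$ equivalent if $|F_s/F_{s'}|$ is constant on a member of the ultrafilter. In a vanishing sum the largest class occurs twice, so pairwise inequivalent functions are linearly independent. There are thus at most $n$ equivalence classes, and one of them corresponds to a large set $S_1\subset S_0$.

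Fix a function $F$ in that class. Rescale each $a(s)$, $s\in S_1$, by a positive factor so that $|F_s|=|F|$ on a large set. By the definition of $\Delta$, for every $\epsilon\in\Gamma$ below $\Delta$,
$$\epsilon|F|<|F_s|<\epsilon^{-1}|F|\quad\text{essentially}.$$
Let $M$ be the $\mathcal O$-module generated by these $a(s)$. The upper bound holds for $|v^{\mathrm T}\phi|$ whenever $v\in M$. For non-zero $t\in\mathfrak m$, taking $\epsilon=|t|^{1/2}$ gives $|tv^{\mathrm T}\phi|<|F_s|$ essentially. Hence changing $a(s)$ by an element of $\mathfrak mM$ essentially preserves its signs.

Any $n+1$ elements of $M$ satisfy a linear relation over $\mathcal O$ with one coefficient equal to 1. Thus $M/\mathfrak mM$ has dimension at most $n$ over $\mathbb k$. If the images of the $a(s)$, for a large set of $s$, lay in a subspace of dimension less than $n$, lifting a basis of that subspace would make the rank drop. So the dimension is $n$, and no hyperplane contains these images for a large set of $s$.

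Lift a basis of $M/\mathfrak mM$ to $M$. Dividing any relation by its largest coefficient shows that the lifts form a basis of $\mathbb K^n$, in which $M=\mathcal O^n$. Restrict to a subpatch in which $S_1$ is dense, replace $S_0$ by $S_1$, normalize in this basis, and reduce $a$ and $\phi$ modulo $\mathfrak m$. No hyperplane contains the reduced $\phi(x)$ for a large set of $x$. Otherwise, as in Step 1, we could move these $\phi(x)$ into a hyperplane, choose the $x_i$ before the $s_j$, and make the rank drop.

From now on, $a$ and $\phi$ denote the reduced vectors. They satisfy $\sigma\,a^{\mathrm T}\phi\geqslant0$, and each essentially avoids every hyperplane of $\mathbb k^n$.

*Step 4: $\Delta$ is trivial.* Suppose not. The completion $\mathbb F$ of $\mathbb k$ is ordered and totally disconnected, with value group $\Delta$. All tolerances in this step belong to $\Delta$.

Let $k$ be the least integer for which some large $A_0\subset X_0$ has the following property: for each $\epsilon$, every large subset of $A_0$ has a large subset on which $\phi$ is within $\epsilon$ of a $k$-dimensional subspace of $\mathbb F^n$. By (A.1), $1\leqslant k<n$. By minimality, after shrinking $A_0$ there is an $\epsilon_0<1$ such that $\phi$ is not within $\epsilon_0$ of a $(k-1)$-dimensional subspace on any large subset of $A_0$.

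For a unit vector $v$ and a subspace $K$, let $\|v\|_K$ be the maximum of $|v^{\mathrm T}w|$ over unit $w\in K$. We have:

(A.2) *If $\phi$ is within $\epsilon<\epsilon_0\|v\|_K$ of a $k$-dimensional $K$ on $A\subset A_0$, then $|v^{\mathrm T}\phi|\geqslant\epsilon_0\|v\|_K$ essentially on $A$.*

Indeed, at any exceptional point $\phi$ is within $\epsilon_0$ of $K\cap v^\perp$.

Restrict to an open set in which $A_0$ is dense, and let $\epsilon_j$ decrease to zero. For each $j$, choose a maximal family of disjoint open sets $O$, each carrying a dense set $A_O\subset A_0\cap O$ on which $\phi$ is within $\epsilon_j$ of a $k$-dimensional subspace $K_O$. Require the sets $O$ and $A_O$ to refine those of the preceding level. Each family has dense union.

Applying (A.2) to unit vectors annihilating the parent subspace shows that successive subspaces are at distance at most $\epsilon_j/\epsilon_0$. They converge to a subspace map $K(x)$. For each $x$ in its domain and each $\epsilon$, the vector $\phi$ is within $\epsilon$ of $K(x)$ on a subset of $A_0$ dense near $x$. The same construction, among the $s$ incident with this open set, gives a non-zero subspace map $L(s)$ for $a$. We may use the same $\epsilon_0$ for both.

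These maps are orthogonal, with $B=\mathbf I$. Otherwise, at some incident pair there is a unit $w\in K(x)$ with $\eta=\|w\|_{L(s)}>0$. Take sets dense near $x$ and $s$ as above, with $\epsilon<\epsilon_0^2\eta$. By (A.2) for $a$, essentially all the chosen $s'$ satisfy $\|a(s')\|_{K(x)}\geqslant\epsilon_0\eta$. For each such $s'$, essentially all the chosen $x'$ satisfy $|a(s')^{\mathrm T}\phi(x')|\geqslant\epsilon_0^2\eta$. Moving $\phi(x')$ into $K(x)$ preserves these signs, and the rank drops.

By Lemma A.1, on some ball $K$ is contained in an everywhere continuous map of proper subspaces. Since $\mathbb F$ is totally disconnected, that map is constant. Choose an open set and a subspace $W$ of least dimension containing $K(x)$ throughout its domain in that set. Then $\dim W<n$.

Essentially no $a(s)$ annihilates $W$. Take finitely many $s_j$ for which $a(s_j)$ does not. By minimality and continuity, there is a dense set of $x$ at which no $a(s_j)$ annihilates $K(x)$. By (A.2), arbitrarily near such an $x$ there are points $x'$ where every $|a(s_j)^{\mathrm T}\phi(x')|$ exceeds the distance from $\phi(x')$ to $K(x)\subset W$. The rank drops again, which proves that $\Delta=\{1\}$.

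*Step 5: real limits.* The field $\mathbb k$ is now archimedean, and so embeds in $\mathbb R$. Rescale $\phi$ and $a$ to Euclidean length one. By compactness of the sphere, every large set has a large subset on which these vectors vary arbitrarily little. The nested construction of Step 4 gives limits $y(x)$ and $b(s)$, continuous on residual sets. The weak sign inequalities pass to these limits.

Suppose that $y$ lies in a proper subspace $W$ on some open set, with $\dim W$ minimal. Essentially no $a(s)$ annihilates $W$. For finitely many $s_j$ outside the exceptional set, all the numbers $a(s_j)^{\mathrm T}y(x)$ are non-zero, and so have the signs $\sigma(x,s_j)$, on a dense set of $x$. The rank drops. Thus $y$ spans $\mathbb R^n$ on every open set, and by symmetry so does $b$. □

**Proof of Theorem 3.1.** Assume (i), and take finitely many $x_i,s_j$. Choose small balls $U_i,S_j$ around them such that, whenever $r(x_i,\xi_j)\neq c_j$, the function $\pi_1f(x,\theta_1)-\pi_2f(x,\theta_2)$ is bounded away from zero on $U_i\times S_j$.

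If the average excess risk of $z$ is small enough, each $S_j$ contains a problem with a rule of very small excess risk. Then each $U_i$ contains a point that all the relevant rules classify correctly. Evaluating the rules at these points gives a matrix of rank at most $m+1$. Decreasing the intercepts slightly makes the required signs strict. This proves (ii).

Assume (ii). It is enough to find one point with property (iii) in each open subset of $I$. Suppose first that the independence condition in (H) fails identically. Then the direction of $\nabla_xr$ is locally independent of $\xi$. Near any $(x_0,\xi_0)$ with $\nabla_xr\ne0$, the function $r(\cdot,\xi)$ is therefore an analytic function of $r(\cdot,\xi_0)$ with positive derivative, and this one feature suffices.

Otherwise, by analyticity, (H) holds on a dense open subset of $I$. Apply Lemma A.3 on any patch there, with $\sigma=\operatorname{sign}(r-c)$. Approaching an incident pair from both sides gives $b(s)^{\mathrm T}y(x)=0$. By Lemmas A.1 and A.2, $y$ and $b$ lie in orthogonal analytic subspace maps on a subpatch.

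Since $y$ spans $\mathbb R^n$ on every open set, near an incident pair these maps have analytic sections $\psi(x),\chi(s)$ with $\chi^{\mathrm T}\psi\not\equiv0$. This product vanishes on $r=c$, say to order $j\geqslant1$. Then
$$\{\partial_c^{\,j-1}\chi(s)\}^{\mathrm T}\psi(x)=\{r(x,\xi)-c\}\,Q(x,s),$$
where $Q$ is analytic and non-zero at some incident pair. Near that pair we may assume $Q>0$, and some coordinate of $\psi$ does not vanish. Dividing by its absolute value gives (iii), with an intercept and $n-1\leqslant m$ features. □

**Proof of Corollary 3.1.** Take a basis $\psi=(\psi_1,\ldots,\psi_n)$ of the span of 1 and the features in Theorem 3.1(iii), on a ball $U'$ centred at $x_0$. The vector fields $(\partial_ir)\partial_j-(\partial_jr)\partial_i$ span the tangent space of a level set wherever $\nabla_xr\neq0$. At such a point, the germ of the level set lies in the zero set of a non-trivial combination of the $\psi_j$ exactly when $\psi$ and its iterated derivatives along these fields span a proper subspace.

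This condition is the vanishing of determinants that are analytic on $U'\times\Theta^2$. They vanish on an open set, and hence everywhere. By invariance of the model, they also vanish with $\psi(x_0+tx)$ in place of $\psi(x)$, whenever $x_0+tx\in U'$.

Choose the basis so that the lowest-order homogeneous Taylor terms $P_j$ at $x_0$ are linearly independent. As $t\to0$, the functions $t^{-\deg P_j}\psi_j(x_0+tx)$ converge to $P_j(x)$, together with all derivatives. So the determinants vanish for $(P_1,\ldots,P_n)$ on all of $\mathbb R^d\times\Theta^2$. □

For Corollary 3.2 we need one more classical fact.

**Result A.4** (Weierstrass; see Hancock 1910; Baro *et al.* 2018). *Let $E$ be non-constant and analytic near $0$, with $E(t),E(c),E(t+c)$ algebraically dependent. Then $E$ is algebraic over $\mathbb C(\Phi)$, where $\Phi(t)$ is $t$, an exponential $\mathrm e^{\lambda t}$, or a Weierstrass elliptic function.*

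**Proof of Corollary 3.2.** Suppose that $\epsilon_m(U,S)=0$. Choose $u_0>0$ with $h'(u_0)\ne0$. Put $H(u)=\log\{h(u)/h(u_0)\}$, and let $E$ be its local inverse.

Take $\Sigma_1=\Sigma_2=\mathbf I$ and distinct nearby centres. Put $u=\|x-\mu_1\|^2$ and $v=\|x-\mu_2\|^2$, and choose a point off the line of centres with $u=v=u_0$. Near it, $u$, $v$ and $d-2$ of the original coordinates form a coordinate system with algebraic inverse. By Corollary 3.1, each nearby curve $H(u)-H(v)=c$ is algebraic. Thus $E(t)$ and $E(t+c)$ satisfy a polynomial relation for each small $c$.

One degree serves for uncountably many $c$. The determinants formed by evaluating the corresponding monomials at finitely many $t$ are analytic in $c$, so they vanish identically. Cofactors of a maximal non-vanishing minor give a non-trivial relation with analytic coefficients. Let $\alpha(c)$ consist of these coefficients and $E(c)$, and let $\tau$ be its transcendence degree. For $\Psi=(E(t),E(c),E(t+c))$, symmetry and submodularity of transcendence degree give
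$$\operatorname{td}\Psi\leqslant\operatorname{td}\{\Psi,\alpha(c)\}+\operatorname{td}\{\Psi,\alpha(t)\}-\operatorname{td}\{\Psi,\alpha(c),\alpha(t)\}\leqslant2(\tau+1)-2\tau=2 .$$
Result A.4 and analytic continuation give a non-zero polynomial $P$ with $P[u,\Phi\{H(u)\}]=0$ for $u>0$.

Integrability makes $H$ unbounded below. If $\Phi$ had a non-zero real period, its values on the real line would each be taken at infinitely many $u$, contradicting this relation. Since $E$ is real, $\Phi$ and its conjugate function $\bar\Phi$ are algebraically dependent. If $\omega$ is a period of $\Phi$, the functions $\Phi(t+j\bar\omega)$ are roots of one polynomial over $\mathbb C(\bar\Phi)$. So some $j\bar\omega$, $j\geqslant1$, is a period, and the real period $j(\omega+\bar\omega)$ must vanish. All periods are therefore purely imaginary. This leaves $\Phi(t)=t$ or $\mathrm e^{\lambda t}$ with $\lambda$ real, so $\log h$ or $h^\lambda$ is algebraic.

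If one of these functions is rational, multiplying the Bayes inequality by the squares of its denominators gives a polynomial inequality of bounded degree. □

**Proof of Theorem 4.1.** Suppose that the sign-rank is finite. Apply Lemma A.3 in case (W), with $\sigma=\operatorname{sign}\min(\ell_1,\ell_2)$, to obtain $y(x)$ and $b(\ell_1,\ell_2)$.

For an open box $S_1\times S_2$ in the resulting patch, let $L_{S_2}(\ell_1)$ be the span of the defined values $b(\ell_1,\ell_2)$, $\ell_2\in S_2$. By Result A.1, this is lower semicontinuous on the residual set of $\ell_1$ for which the domain of $b(\ell_1,\cdot)$ is residual. Choose the box to minimize its largest dimension on that set. For each rational box $O\subset S_2$, the equality $L_O=L_{S_2}$ then holds on a relatively open dense set. We obtain a non-zero subspace map $L(\ell_1)$ that is spanned by $b(\ell_1,\cdot)$ over *every* open subset of $S_2$.

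Restrict $x$ to the points incident with this box. Each lies on a hyperplane from $S_2$, and so lies strictly on either side of others from $S_2$. We now use the incidence $\ell_1(x)=0$, which is of type (H).

Choose a subpatch, and analytic subspace maps containing $y(x)$ and $L(\ell_1)$, with least total dimension. The whole spaces are admissible, so such a choice exists. Let the columns of $\psi(x)$ and $\chi(\ell_1)$ be analytic bases, and write $y=\psi u$ and $L=\chi\tilde L$. Since $y$ spans $\mathbb R^n$ on every open set, $\chi^{\mathrm T}\psi\not\equiv0$. On a smaller patch, therefore,
$$\chi(\ell_1)^{\mathrm T}\psi(x)=\ell_1(x)^jB(x,\ell_1),$$
where $j\geqslant0$ and $B$ is analytic and nowhere zero.

If $u$ and $\tilde L$ were orthogonal with respect to $B$, Lemmas A.1 and A.2 would enlarge them to orthogonal analytic maps. By minimality both would be the whole spaces, forcing $B=0$ at incident pairs. Hence $\tilde L(\ell_1)^{\mathrm T}B(x_0,\ell_1)u(x_0)\neq0$ at some incident pair.

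Every open subset of $S_2$ then contains an $\ell_2$ for which $b(\ell_1,\ell_2)=\chi v$ with $v^{\mathrm T}Bu(x_0)\ne0$. In the identity
$$b(\ell_1,\ell_2)^{\mathrm T}y(x)=\ell_1(x)^j\ v^{\mathrm T}B(x,\ell_1)u(x),$$
the last factor has a constant non-zero sign for $x$ near $x_0$ in the domain of $y$. If we choose $\ell_2(x_0)>0$, then $\sigma$ changes sign across $\ell_1=0$, so $j$ is odd. If we choose $\ell_2(x_0)<0$, then $\sigma=-1$ on both sides, so $j$ is even. This contradiction proves the first assertion.

Every pair $(\ell_1,\ell_2)$ arises from some means and priors, and depends continuously on them. If the second assertion failed, the argument for (i) $\Rightarrow$ (ii) in Theorem 3.1 would bound the sign-rank by $m+1$. □
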